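# PREFIX SHIFT IN ON-POLICY DISTILLATION: THREE ROUNDS AND A CUBE-ROOT LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In on-policy distillation, a teacher scores responses written by a student, so prefixes that mainly the teacher visits can go unsupervised. With one batch of $n$ responses and bounded chi-squared prefix shift, this limits the error rate to $n^{-1/2}$. We ask how many batches are needed to reach $n^{-1}$ when the learner does not know which prefixes it has missed. The answer is three. First, we analyze a sampler that restarts generation where two consecutive student checkpoints disagree. Its finite sample bound allows nonzero training loss and does not require the student class to contain the teacher. Second, we prove matching lower bounds against learners that may submit arbitrary responses. Up to logarithms, the minimax rates after one, two, and three rounds are $n^{-1/2}$, $n^{-3/4}$, and $n^{-1}$. For every fixed $R\ge3$, shift $C$, and description length $K$, the rate after $R$ rounds is $K/n+(C(K/n)^R)^{1/3}$. Finally, we show that no fixed number of rounds attains $n^{-1}$ if the learner cannot select its prompts.

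## 1 INTRODUCTION

On-policy distillation (OPD) fits a student to the teacher's next-token distributions along the student's own responses (Agarwal et al., 2024; Gu et al., 2024). The teacher generates nothing, and it can score a whole batch in one parallel pass. In exchange, supervision reaches only the prefixes that the learner proposes. Anonymous (2026) quantified this cost for one round. Their upper and lower bounds both contain a term $\sqrt{\chi^2/n}$, where $\chi^2$ measures prefix shift. They conclude that this term cannot be removed in general, and suggest collecting further trajectories that reach the missed prefixes.

However, the learner is not told which prefixes it missed. Finding one may also expose further missed prefixes below it. We therefore ask: **how many rounds does it take to remove the slow term, and where should the additional trajectories start?**

We show that three rounds are necessary and sufficient. The second checkpoint usually follows the teacher past the point where the first checkpoint fails. Comparing the two students therefore locates the failures of the first, without any teacher call, and the third round restarts generation there. With zero training loss and shift at most $C$, the resulting error is of order $C^{1/3}K/n$, up to logarithms. A fourth round also removes the factor $C^{1/3}$ whenever $C\le n/K$.

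We then determine the minimax risk, up to logarithms, for every fixed number of rounds and every shift bound $C\ge1$. Two rounds have two regimes, separated at $C=\sqrt{n/K}$. From three rounds on, a single cube-root formula applies. These rates rely on choosing which prompts the teacher sees. A learner that must answer independently drawn prompts, as in standard OPD, has worst-case error $\Omega(n^{-R/(R+1)})$ after $R$ rounds.

## 2 RELATED WORK

**Theory of on-policy distillation.** The closest work is Anonymous (2026), whose risk, shift measure, feedback model, and description length argument we adopt. Their results concern one round, and their hard family is solved by a second round that visits the rare prefix. Guarantees without a shift term are known when the teacher generates the data (Foster et al., 2024a), which takes one sequential teacher call per token. They also follow from online learning, with a number of updates that grows with the target accuracy (Ross et al., 2011; Sriraman et al., 2026; Di et al., 2026). Rege (2026) shows that revisiting prefixes can save exponentially many generator queries, using a search that extends a prefix one token at a time. Anari et al. (2024) study the number of parallel query rounds needed to sample from an autoregressive model. To our knowledge, no earlier result attains the $1/n$ rate in a constant number of scoring rounds under a chi-squared bound, or identifies the rates at two and three rounds.

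**Replay and disagreement sampling.** Recent OPD methods replay teacher prefixes (Liao et al., 2026) or rollouts of the initial student (Hu et al., 2026). We instead select prefixes by comparing checkpoints. Querying where hypotheses disagree is a classical idea (Cohn et al., 1994). In particular, Schapire (1990) trains a third classifier where the first two disagree. Our random switching level adapts the device of Dawid et al. (2011) for retaining a fraction of the running maximum of a likelihood ratio. Lemma 1 is a weighted relative of Hellinger subadditivity (Jayram, 2009; Foster et al., 2024b). Our lower bound combines the unknown signs of Anonymous (2026) with hidden paths, as in pointer chasing (Nisan and Wigderson, 1993) and Rege (2026).

## 3 GENERALIZATION FROM A FEW ROUNDS OF FEEDBACK

A trajectory consists of a prompt $X$ from a countable set and a response $Y$ of $H$ tokens from a finite vocabulary. Its prefixes are $S_h=(X,Y_{<h})$ for $1\le h\le H+1$. For a law $\mu$ on trajectories, $\mu(s)$ is the probability of passing through $s$. We identify a policy $\pi$ with the law it induces when $X\sim\rho$, and write $\pi(s'\mid s)$ for the probability that it extends $s$ to $s'$.

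Let $\pi_{\mathrm T}$ be the teacher, $\pi_0$ the initial student, and $\mathcal C$ a countable class of candidate students, all with common support. Fix code lengths $K(\pi)$ with $\sum_{\pi\in\mathcal C}e^{-K(\pi)}\le1$. The token loss and distillation error are

$$\ell_\pi(s):=\mathrm{KL}(\pi(\cdot\mid s)\|\pi_{\mathrm T}(\cdot\mid s)),\qquad \mathcal E_{\pi_{\mathrm T}}(\pi):=\mathrm{KL}(\pi\|\pi_{\mathrm T})=\mathbb E_\pi\sum_{h=1}^H\ell_\pi(S_h).$$

We assume $\ell_\pi\le G$ for all $\pi\in\mathcal C$, where $G\ge1$. Let $P_\pi$ be the law of $(h,S_h)$ under $\pi$, with $h$ uniform on $\{1,\dots,H\}$. Let $\chi_h^2$ be the chi-squared divergence of the teacher's law of $S_h$ from the initial student's. Our coverage assumption is that, for a known $C\ge1$,

$$\chi^2(P_{\pi_{\mathrm T}}\|P_{\pi_0})=\frac1H\sum_{h=1}^H\chi_h^2\le C.\tag{1}$$

In each of $R$ rounds, the learner submits $n$ trajectories. It then receives $\pi_{\mathrm T}(\cdot\mid s)$ at all of their prefixes and chooses a student $\pi_t$. Our learners draw batch $t$ independently from a law $\mu_t$ determined by the earlier rounds. We measure fit by the usual OPD loss, capped at one on each trajectory:

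$$D^\pi_h:=\min\Big\{1,\sum_{i\le h}\ell_\pi(S_i)\Big\},\qquad \mathcal L_\mu(\pi):=\mathbb E_\mu D^\pi_H.$$

Write $\widehat{\mathcal L}_t(\pi)$ for the average of $D_H^\pi$ over batch $t$. For $\delta\in(0,\frac12]$, define

$$\beta:=\max_{1\le t\le R}\ \max_{i\in\{t-1,t\},\,i\ge1}\left\{2\widehat{\mathcal L}_i(\pi_t)+\frac{8\big(K(\pi_t)+\log\frac R\delta\big)}{3n}\right\}.\tag{2}$$

Thus $\beta$ is observable, and it is of order $K/n$ when each checkpoint has code length at most $K$ and fits its two latest batches.

### 3.1 An Upper Bound from Replaying Disagreements

The first round uses $\mu_1=\lambda_1:=\pi_0$. Each later round mixes ordinary on-policy rollouts with a replay law $\lambda_t$:

$$\mu_t:=\tfrac12\pi_{t-1}+\tfrac12\lambda_t.\tag{3}$$

The replay law draws a starting prefix $s$ from a distribution $\nu_t$ and completes it.

**Completing a prefix.** Let $L:=\lceil\log_2(2HCn^2)\rceil$, and draw $J$ uniformly from $\{0,\dots,L-1\}$. Follow $\pi_{t-1}$ from $s$ until the first prefix $u$, possibly $s$ itself, with $\pi_{t-1}(u\mid s)\ge2^J\pi_0(u\mid s)$. Then follow $\pi_0$. The switch matters because only the initial student is known to cover the teacher.

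**Choosing the prefix.** Set $\nu_2:=\rho$. Along any trajectory, define cut points by $\kappa_0:=1$ and

$$\kappa_t:=\min\left\{h>\kappa_{t-1}:\ \frac{\pi_t(S_h\mid S_{\kappa_{t-1}})}{\pi_{t+1}(S_h\mid S_{\kappa_{t-1}})}\notin\Big[\frac1{16},16\Big]\right\},$$

where $\min\emptyset=\infty$. Give each prefix of the form $s=S_{\kappa_t}$ the weight

$$\omega_t(s):=\pi_{t+1}(s)\min_{\kappa_{t-1}\le h<\kappa_t}\frac{\lambda_t(S_h)}{\pi_{t+1}(S_h)},\tag{4}$$

and give all other prefixes weight zero. With $Z_t:=\sum_s\omega_t(s)$, set

$$\nu_{t+2}:=\frac{\omega_t+\rho/n}{Z_t+1/n}.$$

For three rounds, the selection rule is short. Roll out $\pi_2$, and stop at the first prefix whose probabilities under $\pi_1$ and $\pi_2$ differ by more than a factor of 16. Keep it with probability equal to the smallest value of $\pi_0/\pi_2$ at the earlier prefixes. The term $\rho/n$ ensures that rejection sampling from $\nu_3$ takes $O(n)$ student rollouts per accepted prefix in expectation. It makes no teacher calls.

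**Theorem 1** (Proved in Appendix A.1)**.** *Assume Eq. (1), let $R\ge2$, and collect data as above. Choose each $\pi_t\in\mathcal C$ in any way from the first $t$ batches. For a universal constant $c$, with probability at least $1-\delta$,*

$$\mathcal E_{\pi_{\mathrm T}}(\pi_R)\le HG\,\varepsilon_R,\qquad \varepsilon_R:=c\left[R\beta+\big(C\,(cL\beta)^R\big)^{1/3}\right].\tag{5}$$

*In particular, $\varepsilon_3=O(LC^{1/3}\beta)$. If also $\chi_H^2\le C$, then on the same event, for every correctness function and every $k\ge1$,*

$$|\mathsf{Pass}_k(\pi_R)-\mathsf{Pass}_k(\pi_{\mathrm T})|\le\sqrt{k\varepsilon_R}.$$

Here $\mathsf{Pass}_k$ is the probability that at least one of $k$ independent responses to a random prompt is correct. Its bound does not involve $G$, and its only explicit dependence on $H$ is through $L$. The theorem places no restriction on how far the checkpoints move between rounds.

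*Proof sketch.* Follow a teacher trajectory. The on-policy half of Eq. (3) makes each checkpoint stay accurate for longer than its predecessor, except with probability $O(\beta)$. Hence $\kappa_t$ marks the failure of $\pi_t$. Both $\pi_t$ and $\pi_{t+1}$ fit batch $t$, so $Z_t=O(\beta)$, and restarting at $\kappa_t$ multiplies the sampling density there by about $1/\beta$. This gain becomes available two rounds later, so the odd and even rounds form two interleaved chains. Hölder's inequality with one factor for each chain and one for the chi-squared bound gives the cube root.

### 3.2 Upper Bounds for One and Two Rounds

With only two rounds, the comparison between $\pi_1$ and $\pi_2$ comes too late to be used. The learner can still favor prefixes whose probability rose in the first update. Let the *tilted* second round use Eq. (3), where $\lambda_2$ draws a prefix with probability proportional to $P_{\pi_1}^2/P_{\pi_0}$ and completes it with $\pi_0$.

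**Theorem 2** (Proved in Appendix A.2)**.** *Assume Eq. (1). For a universal constant $c$, each of the following holds with probability at least $1-\delta$.*

*(i) After one round, $\mathcal E_{\pi_{\mathrm T}}(\pi_1)\le cHG\sqrt{C\beta}$.*

*(ii) If $\pi_1$ is chosen with $\chi^2(P_{\pi_1}\|P_{\pi_0})\le C$ and the second round is tilted, then $\mathcal E_{\pi_{\mathrm T}}(\pi_2)\le cH^{5/4}G\,C^{1/2}\beta^{3/4}$.*

The constraint in (ii) involves only students, and it does not exclude a student equal to the teacher.

## 4 MINIMAX RISK UNDER A ROUND BUDGET

We now let the learner know $\rho$, $\pi_0$, and a finite class $\mathcal C$ containing the teacher. It may submit any $n$ trajectories in each round and output any policy. Define

$$\psi_R(C,x):=\begin{cases}(Cx)^{1/2},&R=1,\\ \min\{C^{1/2}x^{3/4},\ (Cx^2)^{1/3}\},&R=2,\\ x+(Cx^R)^{1/3},&R\ge3.\end{cases}$$

### 4.1 A Lower Bound from Nested Unobserved Prefixes

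**Theorem 3** (Proved in Appendix A.3)**.** *Let $R\ge1$ and $n\ge m\ge1$ be integers, let $C\ge1$, and put $B:=\lceil16R^2n/m\rceil$. There is an instance with common support, $H=2R+1$, and $\log|\mathcal C|\le m(1+2R\log B)$, in which every teacher in $\mathcal C$ satisfies Eq. (1), all next-token KL divergences within $\mathcal C$ are at most $\log(2B)$, and every $R$-round learner has*

$$\max_{\pi_{\mathrm T}\in\mathcal C}\mathbb E\,\mathcal E_{\pi_{\mathrm T}}(\pi_R)\ge c\,3^{-R}\min\{1,\psi_R(C,1/B)\}.\tag{6}$$

*Suppose instead that each round's $n$ prompts are drawn independently from $\rho$, and the learner chooses only the responses. Then another instance with the same properties gives*

$$\max_{\pi_{\mathrm T}\in\mathcal C}\mathbb E\,\mathcal E_{\pi_{\mathrm T}}(\pi_R)\ge c\,3^{-R}\min\big\{1,(C/B^R)^{1/(R+1)}\big\}.\tag{7}$$

*Here $c>0$ is universal.*

On each hard prompt, the teacher differs from $\pi_0$ at no more than $R+1$ nested prefixes, and a round typically uncovers at most one of them. The next prefix can be hidden in two ways. Placing it behind a token that the teacher prefers uses up the shift budget. Placing it behind a token that the teacher treats like any other lowers its probability, and hence the error it causes. The function $\psi_R$ records the best balance between these costs.

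### 4.2 Three Rounds Are Necessary and Sufficient

Let $\mathfrak M_R(n,K,C)$ be the largest minimax expected error over instances with common support, $H=2R+1$, $\log|\mathcal C|\le K$, Eq. (1) for every teacher in $\mathcal C$, and next-token KL divergences within $\mathcal C$ at most $G=\log(34R^2n)$.

**Theorem 4** (Proved in Appendix A.4)**.** *Fix $R\ge1$. For all $C\ge1$ and $1+2R\log(17R^2n)\le K\le n$,*

$$\mathfrak M_R(n,K,C)=\widetilde\Theta\big(\min\{1,\psi_R(C,K/n)\}\big),$$

*where $\widetilde\Theta$ hides constants and powers of $\log n$ that depend only on $R$.*

Table 1: Rates for fixed $R$ and $C$ and polylogarithmic $K$, omitting logarithms.

| Rounds | 1 | 2 | 3 | $R\ge4$ |
|---|---|---|---|---|
| Selected prompts (minimax rate) | $n^{-1/2}$ | $n^{-3/4}$ | $n^{-1}$ | $n^{-1}$ |
| Independent prompts (lower bound) | $n^{-1/2}$ | $n^{-2/3}$ | $n^{-3/4}$ | $n^{-R/(R+1)}$ |

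The first column shows that the one-round rate of Anonymous (2026) persists even when the batch is designed freely. The theorem also covers growing shift. If $C=n^a$ for a fixed $a\ge0$ and $K$ is polylogarithmic, the smallest number of rounds that gives error $\widetilde O(1/n)$ is exactly $3+\lceil a\rceil$.

## 5 CONCLUSION

The slow rate caused by prefix shift survives two rounds of teacher feedback and disappears in the third, provided that the learner may select its prompts. Restarting where consecutive checkpoints disagree attains the minimax rate for every fixed number of rounds from three on. Our rates count trajectories scored by the teacher, and the three-round sampler may use order $n^2$ unscored student rollouts. We do not analyze how to reach small training loss, and we do not claim optimal dependence on $H$, $G$, or a growing number of rounds. The lower bounds use a vocabulary that grows with $n/m$. Whether this sampler helps on language models remains to be tested.

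## A PROOFS

Write $q:=\pi_{\mathrm T}$. Let $\mathsf h^2(P,Q):=\sum(\sqrt P-\sqrt Q)^2$, and recall that $\mathrm{TV}^2\le\mathsf h^2\le\mathrm{KL}$. Along a trajectory, put

$$w_h:=\frac{q(S_h)}{\pi_0(S_h)},\qquad r_t(h):=\frac{\pi_t(S_h)}{q(S_h)}.$$

Let $\tau_t$ and $\theta_t$ be the first times at which $r_t$ leaves $[\frac12,2]$ and $[\frac1{128},128]$, respectively. Since $r_t(1)=1$, we have $1<\tau_t\le\theta_t\le\infty$.

Under $q$, the process $1/w_h$ is a martingale starting at one. By Jensen's inequality $w_h$ is a submartingale, and $\mathbb E_qw_h=1+\chi_h^2$. The increment $\Delta_h^\pi:=D_h^\pi-D_{h-1}^\pi$ is a nonnegative function of $S_h$, and these increments sum to at most one. Hence, for $j\le H$ and every law $\mu$ on the common support,

$$\mathbb E_q\sum_{h\le H}\Delta^\pi_h\frac{\mu(S_h)}{q(S_h)}=\mathcal L_\mu(\pi),\qquad \mathbb E_q\sum_{h\le j}\Delta^\pi_hw_h\le\mathbb E_q[D_j^\pi w_j]\le1+\chi_j^2.\tag{8}$$

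For losses in $[0,1]$, Bernstein's inequality and a union bound weighted by $e^{-K(\pi)}$ give the following (Anonymous, 2026, Appendix A.1). Conditionally on the earlier rounds, with probability at least $1-\delta/R$, every $\pi\in\mathcal C$ satisfies

$$\mathcal L_{\mu_t}(\pi)\le2\widehat{\mathcal L}_t(\pi)+\frac{8(K(\pi)+\log(R/\delta))}{3n}.$$

Thus, with probability at least $1-\delta$,

$$\mathcal L_{\mu_t}(\pi_t)\le\beta\quad(t\le R),\qquad \mathcal L_{\mu_t}(\pi_{t+1})\le\beta\quad(t<R).\tag{9}$$

In Appendices A.1 and A.2, we fix training data satisfying Eq. (9). Expectations there are over a fresh trajectory. We also use $\lambda_t\le2\mu_t$ and $\beta\ge1/n$.

### A.1 Proof of Theorem 1

We begin with three lemmas. The first shows that two policies with small loss under $\mu$ rarely separate in places that $\mu$ covers.

**Lemma 1.** *Let $f,g$ be policies, $\mu$ a law on trajectories, $\sigma$ a stopping time, and $A\in\{2,16\}$. Let $\zeta$ be the first $h>\sigma$ with $f(S_h\mid S_\sigma)/g(S_h\mid S_\sigma)\notin[1/A,A]$. Then*

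$$\mathbb E_g\left[\mathbf 1\{\zeta<\infty\}\min_{\sigma\le h<\zeta}\frac{\mu(S_h)}{g(S_h)}\right]\le36\big(\mathcal L_\mu(f)+\mathcal L_\mu(g)\big).$$

*Proof.* Only trajectories with $\sigma\le H$ contribute, and we restrict to them. For $h\ge\sigma$, define

$$m_h:=\min_{\sigma\le i\le h}\frac{\mu(S_i)}{g(S_i)},\qquad M_h:=\sqrt{\frac{f(S_h\mid S_\sigma)}{g(S_h\mid S_\sigma)}},\qquad V_h:=(1-M_h)^2.$$

Let $d_h:=\mathsf h^2(f(\cdot\mid S_h),g(\cdot\mid S_h))$ and $U_h:=\min\{1,\sum_{\sigma\le i\le h}d_i\}$. Let $\xi$ be the first $h\le H$ with $U_h=1$. The triangle inequality gives $d_h\le2\ell_f(S_h)+2\ell_g(S_h)$. Each increment of $U$ is a nonnegative function of $S_h$, so changing measure term by term gives

$$W:=\mathbb E_g\sum_{\sigma\le h\le H}m_h(U_h-U_{h-1})\le\mathbb E_\mu U_H\le2\mathcal L_\mu(f)+2\mathcal L_\mu(g).$$

On $\{\xi<\zeta<\infty\}$, monotonicity of $m_h$ gives $m_{\zeta-1}\le m_\xi\le\sum_{\sigma\le h\le\xi}m_h(U_h-U_{h-1})$. This event therefore contributes at most $W$.

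For the remaining event, note that $\mathbb E_g[M_{h+1}\mid S_h]=M_h(1-d_h/2)$ and $\mathbb E_g[M_{h+1}^2\mid S_h]=M_h^2$. Therefore $\mathbb E_g[V_{h+1}-V_h\mid S_h]=M_hd_h$. Put $\tau:=\min\{\zeta,\xi,H+1\}$. Since $V_\sigma=0$, $V_h\ge0$, and $m_h$ is nonincreasing, summation by parts yields

$$\sum_{\sigma\le h<\tau}m_h(V_{h+1}-V_h)\ge(1-A^{-1/2})^2\,m_{\zeta-1}\mathbf 1\{\zeta\le\xi,\ \zeta<\infty\}.$$

For $\sigma\le h<\tau$, we have $M_h\le\sqrt A$ and $d_h=U_h-U_{h-1}$. The left side thus has expectation at most $\sqrt A\,W$. The lemma follows because $1+\sqrt A/(1-A^{-1/2})^2\le18$ for both values of $A$. □

The second lemma shows that the random switch retains the best likelihood ratio reached so far.

**Lemma 2.** *Let $F_t(\cdot\mid s)$ be the completion rule of Section 3.1. If $u$ extends $s$ and $s'$ extends $u$, with equality allowed, then*

$$F_t(s'\mid s)\ge\frac{\pi_0(s'\mid s)}{2L}\min\left\{2^L,\frac{\pi_{t-1}(u\mid s)}{\pi_0(u\mid s)}\right\}.$$

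*Proof.* Let $v$ be the ratio at $u$, and let $i$ be the largest integer in $\{0,\dots,L-1\}$ with $2^i\le\max\{1,v\}$. Then $2^i\ge\frac12\min\{2^L,v\}$. Given $J=i$, the switch on the path to $s'$ occurs at some $u'$ no later than $u$. The probability of reaching $s'$ is then $\pi_{t-1}(u'\mid s)\pi_0(s'\mid u')\ge2^i\pi_0(s'\mid s)$. Finally, $\Pr[J=i]=1/L$. □

The third lemma transfers capped loss on the teacher's prefixes to the student's own generations.

**Lemma 3.** *Every $\pi\in\mathcal C$ satisfies $\mathcal E_q(\pi)\le7G\sum_{j=1}^H\mathbb E_qD_j^\pi$ and $\mathsf h^2(\pi,q)\le15\,\mathbb E_qD_H^\pi$.*

*Proof.* Omit the superscript $\pi$. Let $\xi$ be the first $h\le H$ with $D_h=1$, and put $\tau:=\min\{\xi,j\}$. Then $D_j=D_\tau$ is a function of $S_\tau$. By the chain rule, the KL divergence between the laws of $S_\tau$ under $\pi$ and $q$ is $\mathbb E_\pi\sum_{h<\tau}\ell_\pi(S_h)\le\mathbb E_\pi D_j$. The variational inequality $\mathbb E_PZ\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^Z$ now gives

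$$2\mathbb E_\pi D_j\le\mathbb E_\pi D_j+\log\mathbb E_qe^{2D_j}\le\mathbb E_\pi D_j+(e^2-1)\mathbb E_qD_j.$$

Hence $\mathbb E_\pi D_j\le7\mathbb E_qD_j$. Since $1\le G$ and $\ell_\pi\le G$, we have $\ell_\pi(S_j)\le GD_j$. Summing over $j$ proves the first claim.

For the second claim, stop at $\min\{\xi,H+1\}$. Trajectories with $\xi=\infty$ are atoms of the stopped laws. Their contribution to $\mathsf h^2(\pi,q)$ is therefore at most the stopped KL divergence, which is at most $\mathbb E_\pi D_H$. The other trajectories contribute at most $\pi(\xi\le H)+q(\xi\le H)\le\mathbb E_\pi D_H+\mathbb E_qD_H$. The total is at most $15\,\mathbb E_qD_H$. □

*Proof of the theorem.*

**1. Disagreements have small total weight.** For $1\le t<R$, apply Lemma 1 with $f=\pi_t$, $g=\pi_{t+1}$, $\mu=\lambda_t$, $\sigma=\kappa_{t-1}$, and $A=16$. Its left side is $Z_t$, so Eq. (9) gives $Z_t\le144\beta$. Hence

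$$\nu_{t+2}\ge\frac{\omega_t}{145\beta}.\tag{10}$$

The distribution $\nu_{R+1}$ is well defined, although the learner never samples from it.

**2. Exceptional teacher trajectories.** For $2\le t\le R$, let $E_t:=\{\tau_t<\infty,\ \tau_t\le\theta_{t-1}\}$. On $E_t$, every $h<\tau_t$ has $\mu_t(S_h)/q(S_h)\ge r_{t-1}(h)/2\ge1/256$. Lemma 1 with $f=\pi_t$, $g=q$, $\mu=\mu_t$, $\sigma=1$, and $A=2$ gives $q(E_t)\le256\cdot36\beta$.

Let $E_1$ be the event that $w_h\notin[1/n,2HCn]$ for some $h\le H$. The maximal inequality for the martingale $1/w_h$ bounds the probability of a lower violation by $1/n$. Markov's inequality and $\sum_{h\le H}\mathbb E_qw_h\le2HC$ give the same bound for an upper violation. Thus $E:=E_1\cup\dots\cup E_R$ has $q(E)=O(R\beta)$.

In Steps 3 and 4, fix a trajectory in $\mathcal G:=E^c\cap\{\theta_{R-1}\le H\}$.

**3. Cut points locate the failures.** Excluding $E_R$ gives $\theta_{R-1}<\tau_R$. Since $\tau_{R-1}\le\theta_{R-1}$ is finite, excluding $E_{R-1},\dots,E_2$ in turn gives

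$$1<\tau_1\le\theta_1<\tau_2\le\theta_2<\dots\le\theta_{R-1}<\tau_R.$$

We claim that $\tau_t\le\kappa_t\le\theta_t$ for $1\le t<R$. By induction, $\kappa_{t-1}<\tau_t$. The ratio defining $\kappa_t$ equals

$$r_t(h)\cdot\frac{r_{t+1}(\kappa_{t-1})}{r_t(\kappa_{t-1})\,r_{t+1}(h)}.$$

For $h\le\theta_t$, the second factor lies in $[\frac18,8]$. The ratio is therefore inside $[\frac1{16},16]$ for $h<\tau_t$ and outside it at $h=\theta_t$. This proves the claim.

**4. A recursion for the sampling density.** For $1\le t\le R$, put

$$\phi_{t,h}:=\frac{\lambda_t(S_h)}{580\beta\,q(S_h)}.$$

For $1\le t<R$, let $I_t:=\{\kappa_{t-1},\dots,\kappa_t-1\}$, and define

$$\phi_t:=\min_{h\in I_t}\phi_{t,h},\qquad u_t:=\max_{h\in I_t}w_h.$$

Set $\phi_0:=1$. Since $r_{t+1}\in[\frac12,2]$ up to time $\kappa_t$, Eq. (4) gives

$$\frac{\omega_t(S_{\kappa_t})}{q(S_{\kappa_t})}=\min_{h\in I_t}\frac{\lambda_t(S_h)}{q(S_h)}\cdot\frac{r_{t+1}(\kappa_t)}{r_{t+1}(h)}\ge145\beta\,\phi_t.$$

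Together with Eq. (10) and $\nu_2=\rho$, this yields

$$\nu_{t+2}(S_{\kappa_t})\ge\phi_t\,q(S_{\kappa_t})\qquad(0\le t<R).\tag{11}$$

Now fix $2\le t\le R$ and $h\ge\kappa_{t-1}$. Put $s:=S_{\kappa_{t-2}}$, and let $i\in I_{t-1}$ attain $u_{t-1}$. Step 3 gives $i<\theta_{t-1}$ and $\kappa_{t-2}<\tau_{t-1}$. Therefore

$$\frac{\pi_{t-1}(S_i\mid s)}{\pi_0(S_i\mid s)}=\frac{r_{t-1}(i)}{r_{t-1}(\kappa_{t-2})}\cdot\frac{u_{t-1}}{w_{\kappa_{t-2}}}\ge\frac{u_{t-1}}{256\,w_{\kappa_{t-2}}}.$$

Outside $E_1$, the last expression is at most $2HCn^2\le2^L$. Lemma 2 and the identity $\pi_0(S_h\mid s)/q(S_h\mid s)=w_{\kappa_{t-2}}/w_h$ give

$$\frac{F_t(S_h\mid s)}{q(S_h\mid s)}\ge\frac{u_{t-1}}{512L\,w_h}.$$

Since $\lambda_t(S_h)\ge\nu_t(s)F_t(S_h\mid s)$, Eq. (11) implies

$$\phi_{t,h}\ge\frac{\phi_{t-2}\,u_{t-1}}{\gamma\,w_h},\qquad\gamma:=512\cdot580\,L\beta.\tag{12}$$

For $2\le t<R$, minimize Eq. (12) over $h\in I_t$ and multiply by $\phi_{t-1}u_t$ to obtain

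$$\phi_t\phi_{t-1}u_t\ge\gamma^{-1}\phi_{t-1}\phi_{t-2}u_{t-1}.$$

Since $\lambda_1=\pi_0$, the initial value is $\phi_1\phi_0u_1=1/(580\beta)\ge\gamma^{-1}$. Iterating, and then applying Eq. (12) with $t=R$, proves

$$\phi_{R,h}\,\phi_{R-1}\,w_h\ge\gamma^{-R}\qquad\text{on }\mathcal G,\text{ for all }h\ge\theta_{R-1}.\tag{13}$$

**5. Hölder's inequality.** Fix $j\le H$, write $\Delta_h:=\Delta_h^{\pi_R}$, and define a measure on pairs of a trajectory and a time by

$$\mathbb M(z):=\mathbb E_q\Big[\mathbf 1_{\mathcal G}\sum_{\theta_{R-1}\le h\le j}\Delta_hz_h\Big].$$

Eqs. (8) and (9) give $\mathbb M(\phi_{R,\cdot})\le1$ and $\mathbb M(w)\le1+\chi_j^2$. Eq. (11) and $\sum_h\Delta_h\le1$ give

$$\mathbb M(\phi_{R-1})\le\mathbb E_q\left[\mathbf 1\{\kappa_{R-1}<\infty\}\frac{\nu_{R+1}(S_{\kappa_{R-1}})}{q(S_{\kappa_{R-1}})}\right]\le1.$$

Take cube roots in Eq. (13) and apply Hölder's inequality with exponents $(3,3,3)$. This gives $\mathbb M(1)\le(\gamma^R(1+\chi_j^2))^{1/3}$.

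For $h<\theta_{R-1}$, we have $\mu_R(S_h)/q(S_h)\ge1/256$. By Eq. (8), these times contribute at most $256\beta$ to $\mathbb E_qD_j^{\pi_R}$. Hence

$$\mathbb E_qD_j^{\pi_R}\le q(E)+256\beta+\big(\gamma^R(1+\chi_j^2)\big)^{1/3}.\tag{14}$$

Concavity gives $\sum_j(1+\chi_j^2)^{1/3}\le H(2C)^{1/3}$, so Lemma 3 proves Eq. (5).

If $\chi_H^2\le C$, then Eq. (14) at $j=H$ and Lemma 3 give $\mathsf h^2(\pi_R,q)\le\varepsilon_R$, for $c$ large enough. Squared Hellinger distance is subadditive over independent responses to each prompt. The joint laws of a prompt and $k$ responses are therefore within total variation distance $\sqrt{k\varepsilon_R}$, which bounds the Pass@k gap. □

### A.2 Proof of Theorem 2

*Proof.* For (i), Cauchy–Schwarz and Eq. (8) give

$$\mathbb E_qD_j^{\pi_1}\le\Big(\mathbb E_q\sum_{h\le j}\frac{\Delta_h^{\pi_1}}{w_h}\Big)^{1/2}\Big(\mathbb E_q\sum_{h\le j}\Delta_h^{\pi_1}w_h\Big)^{1/2}\le\sqrt{\beta(1+\chi_j^2)}.$$

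Sum over $j$, and apply concavity and Lemma 3.

For (ii), assume $\beta\le1$, since otherwise $\mathcal E_q\le HG$ suffices. On $\{\tau_1<\infty\}$, put $u:=\max_{h<\tau_1}w_h$. Lemma 1 with $f=\pi_1$, $g=q$, $\mu=\pi_0$, $\sigma=1$, and $A=2$ gives

$$\mathbb E_q\big[u^{-1}\mathbf 1\{\tau_1<\infty\}\big]\le36\beta.$$

The tilted start has normalizer $1+\chi^2(P_{\pi_1}\|P_{\pi_0})\le2C$. Let $i<\tau_1$ attain $u$. For $\tau_1\le h\le H$, the contribution of the start $S_i$ gives

$$\frac{\mu_2(S_h)}{q(S_h)}\ge\frac12\cdot\frac{(r_1(i)\,u)^2}{2CH}\cdot\frac1{w_h}\ge\frac{u^2}{16CH\,w_h}.$$

Define $\mathbb M(z):=\mathbb E_q\sum_{\tau_1\le h\le j}\Delta_h^{\pi_2}z_h$. The two displays and Eq. (8) imply

$$\mathbb M(u^{-1})\le36\beta,\qquad\mathbb M(u^2/w)\le16CH\beta,\qquad\mathbb M(w)\le1+\chi_j^2.$$

Apply Hölder's inequality to $1=(u^{-1})^{1/2}(u^2/w_h)^{1/4}w_h^{1/4}$. Times $h<\tau_1$ have $\mu_2(S_h)/q(S_h)\ge1/4$, so they contribute at most $4\beta$. Therefore

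$$\mathbb E_qD_j^{\pi_2}\le4\beta+12\,\beta^{3/4}\big(CH(1+\chi_j^2)\big)^{1/4}.$$

Summing over $j$, with concavity and Lemma 3, completes the proof. □

### A.3 Proof of Theorem 3

*Proof.* We analyze one family of instances and then choose its parameters.

**1. The family.** Fix $p\in(0,1]$ and integers $b_t,g_t\in[1,B]$ for $t\le R$, with $b_t=1$ for $t\ge3$. Set $b_{R+1}:=1$. There are $m$ hard prompts, each of probability $p/m$. Any remaining probability goes to one prompt on which all teachers equal $\pi_0$.

A response has the form $(a_1,z_1,\dots,a_R,z_R,y)$, where $a_t\in\{1,\dots,b_t\}$, $z_t\in\{1,\dots,g_t\}$, and $y\in\{0,1\}$. The initial student chooses each token uniformly from its range.

Each hard prompt has its own hidden tokens $a_t^*,z_t^*$ and sign $\sigma\in\{-1,+1\}$. On that prompt, define the nested prefixes

$$v_t:=(a_1^*,z_1^*,\dots,z_{t-1}^*,a_t^*)\quad(t\le R),\qquad v_{R+1}:=(v_R,z_R^*).$$

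The teacher is obtained from $\pi_0$ by $R+1$ edits. For $t\le R$, edit $t$ sets the next-token law at $v_t$ to $\frac13\delta_{z_t^*}+\frac23\mathrm{Unif}\{1,\dots,g_t\}$. Edit $R+1$ sets the probability of $y=1$ at $v_{R+1}$ to $\frac12+\frac\sigma4$.

Let $\mathcal C$ contain all these teachers. They have common support, and $|\mathcal C|\le(2B^{2R})^m$. Every allowed token has probability at least $1/(2B)$, which gives the bound on next-token KL divergences.

To bound the shift, use the identity

$$\chi_{h+1}^2-\chi_h^2=\mathbb E_q\big[w_h\,\chi^2\big(q(\cdot\mid S_h)\|\pi_0(\cdot\mid S_h)\big)\big].$$

Summed over hard prompts, the teacher reaches $v_t$ with probability at most $p/(b_1\cdots b_t)$. There, the ratio $w$ is at most $g_1\cdots g_{t-1}$, and the next-token chi-squared divergence is $(g_t-1)/9$. The last edit does not affect $S_1,\dots,S_H$. Telescoping the terms with $t\ge2$ gives

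$$\chi^2(P_q\|P_{\pi_0})\le\chi_H^2\le\frac p9\left(\frac{g_1}{b_1}+\frac{g_1\cdots g_R}{b_1b_2}\right).\tag{15}$$

**2. Half of the signs remain unobserved.** Assume that either $p=1$ or the prompts are drawn independently. Assume also that

$$b_t\,g_t\,b_{t+1}\ge pB\qquad(1\le t\le R).\tag{16}$$

Draw all hidden variables independently and uniformly. Let $N_j$ be the total number of trajectories submitted on hard prompt $j$, and put $N:=4Rnp/m$. In both sampling models, $\sum_j\mathbb EN_j\le Rnp$. Markov's inequality gives $\sum_j\Pr[N_j>N]\le m/4$.

Fix $j$. Condition on the learner's randomness, any prompt draws, and the hidden variables of the other prompts. Consider a simulated run in which round $t$ is answered on prompt $j$ using only edits $1,\dots,t$. The trajectories submitted in simulated round $t$ depend only on edits $1,\dots,t-1$. Given the hidden tokens of those edits, $v_{t+1}$ is uniform over $b_tg_tb_{t+1}$ prefixes of equal length. A trajectory passes through at most one of them.

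Call simulated round $t$ *lucky* if it submits at most $N$ trajectories on prompt $j$ and one of them passes through $v_{t+1}$. By Eq. (16), this has probability at most $N/(pB)\le1/(4R)$. Hence some round is lucky with probability at most $1/4$.

Suppose that no simulated round is lucky and that $N_j\le N$ in the real run. If the two runs agree before round $t$, they submit the same batch in that round. This batch has at most $N$ trajectories on prompt $j$, so none passes through $v_{t+1}$. All omitted edits lie at $v_{t+1}$ or its extensions, so the answers agree as well. By induction, the runs coincide and the real run never visits $v_{R+1}$. The expected number of hard prompts with $v_{R+1}$ unvisited is therefore at least $m-m/4-m/4=m/2$.

The same conclusion holds without Eq. (16) when $p=1$, $b_1=B$, and all other parameters equal one. In that case edits $1,\dots,R$ change nothing. The whole simulated run is independent of $a_1^*$, so each round is again lucky with probability at most $N/B$.

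**3. The cost of an unobserved sign.** Condition on all hidden tokens, the learner's randomness, and the transcript. Flipping an unobserved sign leaves the transcript unchanged, so that sign remains uniform.

Consider the two responses extending the corresponding $v_{R+1}$. The vectors of square roots of their teacher probabilities under the two signs are at squared distance $(2-\sqrt3)\,q(v_{R+1})$. Any fixed vector has mean squared distance at least one quarter of this from the two. Moreover, $q(v_{R+1})\ge3^{-R}p/(mb_1b_2)$. Summing over prompts and using $\mathrm{KL}\ge\mathsf h^2$ gives

$$\max_{q\in\mathcal C}\mathbb E\,\mathcal E_q(\pi_R)\ge\frac{2-\sqrt3}{8}\cdot\frac{3^{-R}p}{b_1b_2}.\tag{17}$$

**4. Parameters for selected prompts.** Take $p=1$. If $R\ge3$ and $C<B^{R-3}$, then $\psi_R(C,1/B)\le2/B$. The special case at the end of Step 2 has zero prefix shift and $b_1b_2=B$, so Eq. (17) proves Eq. (6).

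Otherwise, take $g_t=B$ for $3\le t\le R$, and start from the following real values.

| Case | $b_1$ | $g_1$ | $b_2$ | $g_2$ |
|---|---|---|---|---|
| $R=1$ | $\max\{1,\sqrt{B/C}\}$ | $B/b_1$ | $1$ | none |
| $R=2$, $C\le\sqrt B$ | $B^{1/4}C^{-1/2}$ | $B^{1/4}C^{1/2}$ | $\sqrt B$ | $\sqrt B$ |
| $R=2$, $C>\sqrt B$; or $R\ge3$, $C\ge B^{R-3}$ | $1$ | $B/b_2$ | $\max\{1,(B^R/C)^{1/3}\}$ | $B/b_2$ |

All entries lie in $[1,B]$, and Eq. (16) holds with equality. Each row also satisfies

$$\frac{g_1}{b_1}\le C,\qquad\frac{g_1\cdots g_R}{b_1b_2}\le C,\qquad\frac1{b_1b_2}\ge\frac12\min\{1,\psi_R(C,1/B)\}.$$

For the first two rows, this follows by substitution. In the last row, $g_1\le(CB^{3-R})^{1/3}\le C$ because $C^2\ge B^{3-R}$. The second ratio there equals $B^R/b_2^3\le C$, and $1/b_2=\min\{1,(C/B^R)^{1/3}\}\ge1/B$.

Now round the entries up to integers. This preserves Eq. (16) and the range $[1,B]$, and multiplies $b_1b_2$ by at most four. The right side of Eq. (15) is then at most $(2C+4C)/9\le C$. Eq. (17) proves Eq. (6).

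**5. Parameters for independent prompts.** For every $t\le R$, take

$$b_t=1,\qquad g_t=g:=\big\lfloor\min\{B,(CB)^{1/(R+1)}\}\big\rfloor,$$

and set $p:=g/B$. Eq. (16) holds with equality, and Eq. (15) is at most $2g^{R+1}/(9B)\le C$. Since $p\ge\frac12\min\{1,(C/B^R)^{1/(R+1)}\}$, Eq. (17) proves Eq. (7). □

### A.4 Proof of Theorem 4

*Proof.* For the lower bound, apply Theorem 3 with $m:=\lfloor K/(1+2R\log(17R^2n))\rfloor$. Then $1\le m\le n$ and $B\le17R^2n/m$. The instance is therefore admissible, and $1/B$ is within a factor $O_R(\log n)$ of $K/n$.

For the upper bound, every student in $\mathcal C$ has error at most $HG=O_R(\log n)$. This settles the case $\psi_R(C,K/n)\ge1$, which includes $C>n^R$. Otherwise, $L=O_R(\log n)$. Set $K(\pi):=K$ and $\delta:=1/n$. Choose each $\pi_t\in\mathcal C$ with zero loss on all batches seen so far, which is possible because the teacher belongs to $\mathcal C$. Then Eq. (2) gives $\beta=O(K/n)$, and the failure event adds at most $HG/n$ to the expected error.

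Apply Theorem 2(i) when $R=1$ and Theorem 1 when $R\ge3$. When $R=2$, use the sampler of Theorem 2(ii) if $C\le\sqrt{n/K}$, and that of Theorem 1 otherwise. The constraint in Theorem 2(ii) holds because every member of $\mathcal C$ satisfies Eq. (1). □
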